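\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\title{A critical noise level for the capacity\\
of wide soft-committee machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much noise a soft-committee machine can fit without losing
storage capacity. The student has $K$ error-function units with
normalized weights and $N$ Gaussian inputs. The targets come from an
orthonormal teacher of the same size, with Gaussian noise of strength
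$\gamma$. We let $N\to\infty$, then $K\to\infty$, and then the tolerated
training error tend to zero. In this limit we prove that the capacity is
exactly one example per weight for $0<\gamma\le\gamma_*$ and strictly
smaller for $\gamma>\gamma_*$, with an explicit $\gamma_*=0.0530\ldots$
For $\gamma\le\gamma_*$ we also find the exponential growth rate of the
number of well separated students which fit $NK$ examples. It is positive
even without noise and vanishes at $\gamma_*$. No symmetry of the student
and no replica Ansatz is assumed.
\end{abstract}

A network with continuous weights can fit noisy data as long as the
training set is small. Counting equations and unknowns suggests that this
ends at one example per weight. If the weights are bounded, however, the
size of the targets matters as well, and one expects noise to cost
capacity.

We study this for the {\em soft-committee machine}
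\begin{equation}
\sigma_J(\xi)=\frac1{\sqrt K}\sum_{i=1}^K g(J_i\cdot\xi),\qquad
g(x)=\operatorname{erf}(x/\sqrt2).
\end{equation}
A {\em student} is any $K\times N$ matrix $J$ whose rows $J_i$ are unit
vectors. We call it a {\em frame} if the rows are orthonormal. There are
$d=NK$ weights and $P=\lfloor\alpha d\rfloor$ independent examples, with
inputs $\xi_\mu\sim N(0,I_N)$ and targets
$\theta_\mu=\sigma_B(\xi_\mu)+\gamma\nu_\mu$. The teacher $B$ is a frame
and the $\nu_\mu$ are independent standard normal variables. We identify a
function of $\xi$ with its values on the training set and write
$(a,b)=P^{-1}\sum_\mu a_\mu b_\mu$ and $\|a\|^2=(a,a)$, while $|\cdot|$ is
the Euclidean or Frobenius norm. A student is an {\em $\epsilon$-solution}
if $\|\sigma_J-\theta\|\le\epsilon$, that is, if its training error is at
most $\epsilon^2/2$.

A statement is said to hold {\em for wide networks} if, for every
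sufficiently large fixed $K$, its probability tends to one as $N\to\infty$.
The {\em capacity} $\alpha_c(\gamma)$ is the supremum of those $\alpha$ at
which, for every $\epsilon>0$, wide networks have an $\epsilon$-solution.

Ahr, Biehl and Urbanczik \cite{ABU} treated this model by the replica
method. They report that $\alpha_c(\gamma)$ tends to $1$ as $\gamma\to0$
and falls to $0$ as the noise grows. Rigorous results on memorization by
two-layer networks \cite{BELM,MZ,MT} reach the parameter count up to
constant or logarithmic factors, a factor of about two in \cite{MT}. They
concern exact interpolation and do not fix the scale of the weights.
More is known when the network is replaced by a Gaussian random function
on a sphere, as is done in \cite{MU}. For zero targets the number of
solutions is then known in mean \cite{SS} and with high probability
\cite{Subag}. For nonzero targets there are nonrigorous calculations
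\cite{Urbani,KD}, and bounds on the capacity which in general do not match
\cite{MS}.

Here we ask whether weak noise costs any capacity at all. It does not,
because the network has exponentially many solutions to spare when $P=NK$.
Let $\cN(\epsilon,r)$ be the largest number of $\epsilon$-solutions which
are {\em $r$-separated}, meaning that $|J-J'|\ge r\sqrt K$ for any two of
them. Put
\begin{equation}
v=\frac13-\frac1\pi,\qquad
\kappa=\frac{2\sqrt3-3}{\pi-3}=3.2777\ldots,\qquad
\gamma_*=\sqrt{v(\ln\kappa-1)},\qquad
\Sigma=\frac{\gamma_*^2-\gamma^2}{2v}.
\end{equation}

\begin{theorem}\label{count}
Let $P=NK$.

(a) Let $0\le\gamma\le\gamma_*$ and $\eta>0$. If $r>0$ is small enough, and
then $\epsilon>0$ is small enough, wide networks have
$\cN(\epsilon,r)\ge1$ and
\[
\Big|\frac1{NK}\ln\cN(\epsilon,r)-\Sigma\Big|\le\eta .
\]
The lower bound holds even if one counts only {\em unspecialized}
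students, that is, frames with $J_i\cdot B_j=1/K$ for all $i,j$.

(b) Let $\gamma>\gamma_*$. There is an $\epsilon>0$ such that wide networks
have no $\epsilon$-solution.
\end{theorem}

\begin{theorem}\label{capacity}
For $0<\gamma\le\gamma_*$ one has $\alpha_c(\gamma)=1$. For
$\gamma>\gamma_*$ one has $\alpha_c(\gamma)<1$ and
\[
\frac{v\ln\kappa}{v+\gamma^2}\le\alpha_c(\gamma)\le\frac{v\kappa}{\gamma^2}.
\]
\end{theorem}

The value of $\Sigma$ is the one that the Kac--Rice formula gives for the
mean number of solutions of the corresponding Gaussian equations. To show
that it is the typical value for the network we must deal with two
obstacles. First, the second moment bound of \cite{MS} fails before
$\gamma_*$ even for Gaussian equations. We replace it by an estimate for a
planted model. Second, a student may correlate its hidden units, which
enlarges its output and can make it far from Gaussian. We show that this
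loses more entropy than it gains.

Throughout, $C$ denotes constants depending at most on $\gamma$ and
$\alpha$. A term $o(1)$ vanishes when $N\to\infty$ and then $K\to\infty$,
all other parameters being fixed. We freely use Gaussian concentration and
the inequalities of Poincar\'e, Efron--Stein, Bernstein, Sudakov--Fernique
and Dudley \cite{BLM,Vershynin}.

We begin by splitting off the linear part of the activation,
$g(x)=x/\sqrt\pi+\sqrt v\,\phi(x)$. For standard normal $x,x'$ with
correlation $q$ one has $\E g(x)g(x')=\frac2\pi\arcsin\frac q2$, and hence
\begin{equation}
\E\,\phi(x)\phi(x')=z(q):=\frac3{\pi-3}\Big(2\arcsin\frac q2-q\Big),\qquad
\E\,\phi'(x)\phi'(x')=z'(q).
\end{equation}
The power series of $z$ has nonnegative coefficients and contains only odd
powers $q^p$ with $p\ge3$. Further $z(1)=1$ and $z'(1)=\kappa$. With
$t_J(\xi)=K^{-1/2}\sum_i\phi(J_i\cdot\xi)$ and $\bar J=K^{-1/2}\sum_iJ_i$,
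\begin{equation}\label{split}
\sigma_J-\theta=\sqrt v\,(t_J+u_J\cdot\xi-\tilde y),\qquad
u_J=\frac{\bar J-\bar B}{\sqrt{\pi v}},\qquad
\tilde y=t_B+\frac{\gamma\nu}{\sqrt v}.
\end{equation}
For large $K$ we have $|u_J|\le K$. The reduced target $\tilde y$ has
variance $s=1+\gamma^2/v$. Setting $s_*=\ln\kappa=1.1871\ldots$, we have
$\Sigma=(s_*-s)/2$.

Two observations allow us to move between probability laws. If $D$ denotes
relative entropy, then for every event $A$
\begin{equation}\label{transfer}
\Pb_1(A)\ln\frac1{\Pb_0(A)}\le D(\Pb_1\|\Pb_0)+\ln2 .
\end{equation}
Next, let $\epsilon_n$ be the minimum, over $r$-separated $n$-tuples of
students, of the largest error $\|\sigma_J-\theta\|$ in the tuple. Then
$\cN(\epsilon,r)\ge n$ if and only if $\epsilon_n\le\epsilon$. As a function
of the Gaussian variables $(\xi_\mu,\nu_\mu)$, $\epsilon_n$ has Lipschitz
constant $C\sqrt{K/P}$. The constant is $C/\sqrt P$ if the students are
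restricted to a fixed set of frames.

We also need the second order Poincar\'e inequality \cite{Chatterjee,NP}.

\begin{lemma}\label{clt}
Let $f=(f^1,\dots,f^n)$ be centred smooth functions of a standard Gaussian
vector, with $|\nabla f^a|\le A$ and $\|\nabla^2f^a\|_{\rm op}\le A'$. Let
$G$ be a centred Gaussian vector with the covariance of $f$. For smooth $h$,
\[
|\E h(f)-\E h(G)|\le AA'\sum_{a,b}\sup|\partial_a\partial_bh| .
\]
\end{lemma}

\begin{proof}
Let $T_{ab}=\int_0^\infty e^{-\tau}\nabla f^a\cdot\mathsf P_\tau\nabla f^b\,d\tau$,
where $\mathsf P_\tau$ is the Ornstein--Uhlenbeck semigroup. Then
$\E T_{ab}=\E f^af^b$. Interpolation and integration by parts bound the
difference by
$\frac12\sum_{a,b}\sup|\partial_a\partial_bh|\,\E|T_{ab}-\E T_{ab}|$. Now
use $|\nabla T_{ab}|\le2AA'$ and the Poincar\'e inequality.
\end{proof}

For the functions $t_O$ of frames $O$ this applies with
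$AA'\le C/\sqrt K$, whatever the overlaps between the frames.

\bigskip

We now introduce the {\em planted model}. The strategy of proving typical
properties by showing that planting is hard to detect is taken from
\cite{AC,CKPZ}. Under the null law $\Pb_0$, an example consists of
independent $\xi\sim N(0,I_N)$ and $y\sim N(0,s)$. Given $a>0$ and
$0<\Delta<1$, let $\ell_0(t,y)$ be the density, relative to
$N(0,1)\otimes N(0,s)$, of the law
\[
y\sim N(0,s),\qquad t\,|\,y\sim N(ay,\Delta).
\]
It belongs to $L^p$ for some $p>1$. Let $\ell$ be obtained by multiplying
$\ell_0$ with a smooth compactly supported cutoff, adding a positive
constant, and normalizing. We say that $\ell$ is {\em close} to $\ell_0$ if
the cutoff equals one on a large disc and the constant is small. In this
limit $\ell\to\ell_0$ in $L^p$, and the second moments converge.

Under the planted law $\Pb_1$ one first draws a uniformly random frame $O$.
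The examples are then independent with density $\ell(t_O(\xi),y)/c_K$
relative to $\Pb_0$. The normalization $c_K$ does not depend on $O$ or $N$,
and $c_K\to1$. For a $K\times K$ matrix $H\succeq0$ we add a
{\em side channel}
\[
W=\sqrt N\,H^{1/2}O+\Xi ,
\]
where $\Xi$ has independent standard normal entries. Under $\Pb_0$ we put
$W=\Xi$. Let $F_\mu(H)$ be $2/d$ times the relative entropy of the planted
with respect to the null law of the data, which consist of $\mu$ examples
and $W$. Finally put $\omega(q)=q+\ln(1-q)$ and
\begin{equation}
\Phi(q)=\omega(q)+\alpha\big[a^2s\,z(q)-\omega(z(q))\big],\qquad0\le q<1 .
\end{equation}

\begin{proposition}\label{planted}
Let $P/d\to\alpha$, $h\ge0$ and $\eta>0$. If $\ell$ is close enough to
$\ell_0$, then
\[
F_P(hI)\le\sup_q\,[hq+\Phi(q)]+\eta+o(1).
\]
\end{proposition}

The proof exchanges examples for side information. It is a variant of
adaptive interpolation \cite{BM}, which was applied to committee machines in
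\cite{Aubin}, and of the Hamilton--Jacobi method \cite{Mourrat}. The
exchange is made at random times, so the overlaps need not be
self-averaging.

\begin{proof}
For $0\le R\le1$ let $\Lambda_R=\E_{G'}\ell(\sqrt R\,G+\sqrt{1-R}\,G',y)$,
where $G,G'$ are independent standard normal variables. With $\ell_0$ in
place of $\ell$, this is the density of the law
$G\,|\,y\sim N(\sqrt R\,ay,\,1-(1-\Delta)R)$, and
$2\E\Lambda_R\ln\Lambda_R$ equals
\[
b(R)=a^2sR-\omega((1-\Delta)R).
\]
Conditional expectation contracts $L^p$. So if $\ell$ is close to $\ell_0$,
then $2\E\Lambda_R\ln\Lambda_R\le b(R)+\eta/\alpha$ for all $R$. Both $b$ and
$\beta=b\circ z$ are smooth, convex and increasing on $[0,1]$. We write
$\ntr=K^{-1}\tr$.

Independent side channels with matrices $H$ and $H'$ are equivalent to one
with matrix $H+H'$. It follows that
$0\le F_\mu(H+H')-F_\mu(H)\le\ntr H'$. We add to $H$ the matrix
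$h_0I/\sqrt N$, with $h_0$ uniform on $[0,1]$, and average over $h_0$. This
changes $F_\mu$ by at most $N^{-1/2}$, and we keep the same notation. Let
$\langle\cdot\rangle$ be the posterior average given the data, let
$\mathcal C$ be the posterior covariance of $O\in\R^d$, and let
$M=\langle O\rangle\langle O\rangle^{\sf T}$, so that $0\preceq M\preceq I$.
For an observation $\sqrt\tau\,O+\Xi$ one has the identity
$\frac{d}{d\tau}\E\tr\mathcal C=-\E|\mathcal C|^2$, see \cite{Eldan}.
Integrating over $h_0$ gives $\E|\mathcal C|^2\le K/\sqrt N$. For
independent posterior samples $O^1,O^2$, the overlap $O^1_i\cdot O^2_j$ has
posterior mean $M_{ij}$ and variance at most $3|\mathcal C|$. Hence the
covariance of $t_{O^1}$ and $t_{O^2}$ differs by $o(1)$ in mean, uniformly
in $\mu$ and $H$, from
\[
R=\frac1K\sum_{i,j}z(M_{ij}),\qquad 0\le R\le\ntr z(M)\le1 .
\]
Here we used Schur's product theorem and
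$\sum_{i,j}|M_{ij}|^p\le\sum_i((M^2)_{ii})^{p/2}\le\tr M^p$.

{\em Adding an example.} By the chain rule,
$d\,[F_{\mu+1}(H)-F_\mu(H)]=2\E\Lambda\ln\Lambda$, where
$\Lambda=\langle\ell(t_O(\xi),y)\rangle/c_K$ and $(\xi,y)$ is a new null
example. The $n$-th moment of $\Lambda$ over this example involves $n$
posterior samples. By Lemma~\ref{clt} it agrees with the $n$-th moment of
$\Lambda_R$ up to $o(1)$. Since $\Lambda$ is bounded, we may approximate
$\Lambda\ln\Lambda$ by polynomials. With Jensen's inequality we obtain
\begin{equation}\label{example}
d\,[F_{\mu+1}(H)-F_\mu(H)]\le\E\,\ntr\beta(M)+\eta/\alpha+o(1).
\end{equation}

{\em Adding side information.} Fix $H'$, and let $\psi(H')$ be $2/d$ times
the relative entropy of a further channel $W'$ with matrix $H'$, given the
data. The relative entropy of a law with respect to a standard Gaussian is
at least half its squared mean, so $\psi(H')\ge\ntr H'M$. Also
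$\psi(H')=\frac2d\E[\ln Z'-\ln Z\,|\,\text{data}]$, where $Z'$ and $Z$ are
the likelihood ratios with and without $W'$. By rotation invariance their
laws given $O$ do not depend on $O$. Changing one example changes $\ln Z$
and $\ln Z'$ by a bounded amount, and their squared Lipschitz constants in
the channel noise are at most $N\tr(H+H'+I)$. For fixed $K$, $H'$ and $h_0$
their variances are therefore $O(N(1+\ntr H))$. Thus $\psi(H')$ differs
from $F_\mu(H+H')-F_\mu(H)$ by $O(N^{-1/2}(1+\ntr H))$ in mean.

Round $M$ to a point $\hat M$ of a finite net of
$\{0\preceq M\preceq I\}$ of mesh $1/K$, and fix $\delta>0$. The last
estimate holds simultaneously for the finitely many values of
$H'=\delta\beta'(\hat M)$. This gives
\begin{equation}\label{side}
\E F_\mu(H+\delta\beta'(\hat M))-F_\mu(H)\ge
\delta\,\E\,\ntr\hat M\beta'(\hat M)-o(1)(1+\ntr H).
\end{equation}
With $p=1/(\delta d)$, (\ref{example}) and (\ref{side}) combine to
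\begin{align}
F_{\mu+1}(H)\le{}&(1-p)F_\mu(H)
+p\,\E\Big\{F_\mu(H+\delta\beta'(\hat M))
+\delta\,\ntr[\beta(\hat M)-\hat M\beta'(\hat M)]\Big\}\nonumber\\
&+d^{-1}\big[\eta/\alpha+o(1)(1+\ntr H)\big].\label{recursion}
\end{align}

{\em No examples.} We have
\begin{equation}\label{initial}
F_0(H)\le\ntr[H-\ln(I+H)]+o(1)(1+\ntr H).
\end{equation}
Indeed, a matrix with independent $N(0,1/N)$ entries can be written as
$Q^{1/2}O$ with $Q$ independent of $O$. Let $\tilde Z$ be the likelihood
ratio for this Gaussian prior. Restricting its defining integral to
$|Q-I|\le N^{-1/3}$ shows that
$\E\ln Z\le\E\ln\tilde Z+o(1)\,d\,(1+\ntr H)$. Since $\ln\tilde Z$ is
quadratic in $W$ and $\E WW^{\sf T}=N(I+H)$, its mean is
$\frac N2\tr[H-\ln(I+H)]$.

Now iterate (\ref{recursion}) from $\mu=P-1$ down to $0$, starting at
$H=hI$. The matrix $H$ makes a binomial$(P,p)$ number $n$ of jumps
$\delta\beta'(M_1),\dots,\delta\beta'(M_n)$ and ends at some $H_0$. The mean
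of $\ntr H$ stays bounded, so the error terms add up to $\eta+o(1)$. With
$M_0=H_0(I+H_0)^{-1}$ we have $H_0-\ln(I+H_0)=H_0M_0+\omega(M_0)$. Hence
\[
F_P(hI)\le\E\,\ntr\Big\{hM_0+\omega(M_0)
+\delta\sum_{k=1}^n\big[\beta(M_k)+\beta'(M_k)(M_0-M_k)\big]\Big\}+\eta+o(1).
\]
The function $\tr\beta$ is convex, so each square bracket has trace at most
$\tr\beta(M_0)$. The expectation is therefore at most
$\E\sup_q[hq+\omega(q)+\delta n\beta(q)]$. Finally
$\E|\delta n-\alpha|\le\sqrt{\alpha\delta}+o(1)$ and
$\omega+\alpha\beta\le\Phi$. Let $\delta\to0$.
\end{proof}

For $h=0$ the supremum vanishes in the whole range that we need.

\begin{lemma}\label{scalar}
If $\alpha\le1$ and $\alpha a^2s\le s_*$, then $\Phi\le0$ on $[0,1)$. If
$\alpha=a=1$, then $\Phi(q)\to-2\Sigma$ as $q\to1$.
\end{lemma}

\begin{proof}
Let $\rho(q)=(1-z(q))/(1-q)$. For $\alpha=1$ we have
$-\Phi=\ln\rho-q-(a^2s-1)z$. Since $\rho(1)=\kappa$, the limit follows. By
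monotonicity it suffices to prove the inequality for $\alpha=1$ and
$a^2s=s_*$.

Write $\rho=1+q+q^2+\rho_1$. The series $\rho_1$ has nonnegative
coefficients, with $\rho_1(1)=\kappa-3>0.277$ and
$\rho_1'(1)=z''(1)/2-3<1.08$. As $\rho_1'(1)<4\rho_1(1)$, Jensen's
inequality gives $\rho_1(q)\ge(\kappa-3)q^4$. By concavity of the logarithm,
\[
\ln\rho\ge\ln(1+q+q^2)+q^4\ln(\kappa/3).
\]
The function $k(q)=\ln(1+q+q^2)-q$ has derivative $q(1-q)/(1+q+q^2)$. The
denominator is increasing, so $k(q)\ge k(1)(3q^2-2q^3)$. Using $z\le q^3$
and $s_*-1=k(1)+\ln(\kappa/3)$ we find
\[
-\Phi(q)\ge q^2(1-q)\,[\,3k(1)-q\ln(\kappa/3)\,]\ge0,
\]
because $3k(1)>0.29$ and $\ln(\kappa/3)<0.09$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{count} and \ref{capacity}]
Let $\alpha=\min(1,s_*/s)$ and $0<\epsilon<1$. The law of $\tilde y$ is
continuous, has variance $s$, and tends to $N(0,s)$ as $K\to\infty$. So
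there is an increasing function $y$ of $\tilde y$ with law $N(0,s)$ and
$\E(y-\tilde y)^2=o(1)$. It is independent of the component $\xi^\perp$ of
the input orthogonal to the teacher. Thus the pairs $(\xi^\perp,y)$ of the
true data follow $\Pb_0$ in dimension $N-K$. We plant a frame $O$ in this
subspace, with $a=1$ and $\Delta=\epsilon^2$, by tilting the law of
$(\xi,\nu)$. To $O$ we associate the student
\[
J(O)_i=O_i+(\bar B-\bar O)/\sqrt K .
\]
This $J$ is an unspecialized frame, with $u_J=0$, $|J-O|=\sqrt2$ and
$J_i\cdot O_j=\delta_{ij}-1/K$. Hence $\E(t_J-t_O)^2=o(1)$. By (\ref{split})
and the boundedness of $\ell$, its mean squared error on a planted example
is at most $2v\Delta+o(1)<\epsilon^2/4$. So $J(O)$ is an
$\epsilon/2$-solution with $\Pb_1$-probability tending to one.

In this proof let $\cN$ count only unspecialized students. We have shown
that
\begin{equation}\label{plantedcount}
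\Pb_1\big(\cN(\epsilon/2,r)\ge n\big)\ge c_0-o(1)
\end{equation}
holds with $n=1$ and $c_0=1$. For $\alpha=1$ and $0<\eta<\Sigma$ we now
prove it with $n=\lceil e^{d(\Sigma-\eta)}\rceil$. By Lemma~\ref{scalar} we
can choose $h>0$, independently of $\epsilon$, with
$\inf_q[h(1-q)-\Phi(q)]\ge2\Sigma-\eta/4$. Let $W$ be the side channel with
matrix $hI$. By Proposition~\ref{planted}, for $\ell$ close to $\ell_0$ the
conditional mutual information satisfies
\[
d^{-1}I(O;W\,|\,\text{examples})=\tfrac12[h-F_P(hI)+F_P(0)]+o(1)
\ge\Sigma-\eta/4-o(1).
\]
Let $A$ be the event that $J(O)$ is an $\epsilon/2$-solution and
$\cN(\epsilon/2,r)<n$. Choose a maximal $r$-separated family of unspecialized
$\epsilon/2$-solutions as a function of the examples. On $A$, one of its
members lies within $2r\sqrt K$ of $O$. Revealing the index of that member,
or the failure of $A$, takes at most $\ln n$ nats. The remaining
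information in $W$ is at most $Nh/2$ times the mean squared distance of $O$
from any estimate. Off $A$ we use the estimate $0$. Therefore
\[
d^{-1}I(O;W\,|\,\text{examples})\le\Sigma-\eta
+\tfrac h2\big[4r^2+\Pb_1(A^c)\big]+o(1).
\]
For $8hr^2\le\eta$ this proves (\ref{plantedcount}) with $c_0=\eta/h$.

In both cases $c_0$ does not depend on $\ell$. By Proposition~\ref{planted}
and Lemma~\ref{scalar} we can make $F_P(0)$ as small as we like. So by
(\ref{transfer}), for any given $c>0$ the true data satisfy
$\Pb(\epsilon_n\le\epsilon/2)\ge e^{-cd}$ once $K$, and then $N$, is large.
Here $\epsilon_n$ refers to unspecialized frames and has Lipschitz constant
$C/\sqrt P$. For small $c$, Gaussian concentration forces its median below
$3\epsilon/4$, and then $\Pb(\epsilon_n\le\epsilon)\to1$. This is the lower
bound of Theorem~\ref{count}(a). The case $n=1$ gives
$\alpha_c\ge\min(1,s_*/s)$.
\end{proof}

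\bigskip

We turn to the upper bounds, which must cover all students. We first prove
them for the null law, in a form which tolerates a few changed examples. Say
that $J$ is an {\em $\epsilon$-fit} of $y$ if, for some $u$ with $|u|\le K$,
\[
|t_J(\xi_\mu)+u\cdot\xi_\mu-y_\mu|\le\epsilon
\quad\text{for all $\mu$ outside a set $S$ of at most $\epsilon P$ indices.}
\]
Let $\cM(\epsilon,r)$ be the largest number of $r$-separated
$\epsilon$-fits. Let $X$ be the $P\times N$ matrix of inputs, and let
$\mathcal R$ be the event that $\big||\xi_\mu|^2/N-1\big|\le N^{-1/3}$ for
all $\mu$. Put
\[
s_0=\min(s,s_*),\qquad\Sigma_+=\tfrac12[\,s_*-s_0+\ln(s_0/s)\,].
\]
Then $\Sigma_+=\Sigma$ for $\gamma\le\gamma_*$, and $\Sigma_+<0$ for
$\gamma>\gamma_*$.

\begin{proposition}\label{null}
Let $P=d$. For all $\eta,r>0$ there are $\epsilon,c>0$ such that, once $K$
and then $N$ is large,
\[
\Pb_0\big(\mathcal R\text{ and }\cM(\epsilon,r)\ge e^{d(\Sigma_++\eta)}\big)
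\le e^{-cd}.
\]
\end{proposition}

The proof is a first moment calculation restricted to typical data, and it
needs three lemmas. The parameters are chosen in the following order: a
small $\eta$, a large level $L$ together with $L'=2L/\eta$, a small
$\delta$, a small $\epsilon$, a large $K$, and a large $N$. We write $\cl_L$
for clipping to $[-L,L]$, and $\bar y=\cl_Ly$.

The first lemma says that noise has little correlation with two classes of
functions. For $|w|\le1$ and standard normal $G$ let
\[
\phi_w(\xi)=\E_G\,\phi\big(w\cdot\xi+\sqrt{1-|w|^2}\,G\big)
=\frac1{\sqrt v}\Big[g\Big(\frac{w\cdot\xi}{\sqrt{2-|w|^2}}\Big)
-\frac{w\cdot\xi}{\sqrt\pi}\Big],
\]
so that $\E\phi_w\phi_{w'}=z(w\cdot w')$. Put $\chi(m)=\sqrt{mz'(m)}$. Let
$\mathcal F_x$ consist of the functions
\[
t_J-t_{J'}+\frac1{\sqrt K}\sum_i\phi_{w_i}
\quad\text{with}\quad\max_i|J_i-J_i'|\le2\delta,\quad
\frac1K\sum_i\chi(|w_i|^2)\le x ,
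\]
where $J,J'$ are students. Let $\mathcal L$ consist of the functions which
depend only on the projection of $\xi$ onto some subspace of dimension at
most $3K^{3/4}$, and whose Lipschitz constant and absolute value at $0$ are
at most $K^2$.

\begin{lemma}\label{typical}
Let $P=d$. Outside an event of $\Pb_0$-probability $e^{-cd}$, with $c>0$
independent of $K$, the data are {\em typical} in the following sense.

(i) $\|X\|_{\rm op}\le2\sqrt P$, $\big|\|y\|^2-s\big|\le\eta$,
$L\|y-\bar y\|\le\eta$, and $\|y1_S\|\le\delta^2$ for every set $S$ of at
most $\epsilon P$ indices.

(ii) $\|\bar y\,\cl_{L'}\lambda\|^2\le s\,\E\lambda^2+\eta$ for all
$\lambda\in\mathcal L$.

(iii) $(y,\cl_L(f+\lambda))\le\sqrt s\,x+C\eta$ for all
$0\le x\le\sqrt\kappa$, $f\in\mathcal F_x$ and $\lambda\in\mathcal L$.
\end{lemma}

\begin{proof}
Part (i) follows from standard Gaussian tail bounds and a union bound over
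$S$.

To discretize $\mathcal L$, take a $K^{-4}$-net of orthonormal bases of the
subspaces. Take also a $1/K$-net, in the supremum norm on the ball of radius
$K^2$, of the Lipschitz functions of the coordinates. The size of the second
net does not depend on $N$. We obtain a fixed set of at most
$\exp(CNK^{3/4}\ln K)=e^{o(1)d}$ functions. If $\|X\|_{\rm op}\le2\sqrt P$,
at most a fraction $CK^{-3}$ of the inputs project outside the ball. So each
$\lambda\in\mathcal L$ has a $\lambda'$ in this set with
$\|\min(|\lambda-\lambda'|,1)\|\le C/K$, and the same bound holds in $L^2$ of
the input law. All functions in (ii) and (iii) are clipped, so it suffices
to treat the net. Hoeffding's inequality then gives (ii), even with
$\E(\cl_{L'}\lambda)^2$ in place of $\E\lambda^2$.

For (iii) we first show that, outside an event of probability $e^{-cP}$,
\begin{equation}\label{increments}
\|\phi_w-\phi_{w'}\|^2\le(z'(m)+\eta^2)\,|w-w'|^2
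\quad\text{whenever }|w|^2=|w'|^2=m\le1 .
\end{equation}
The mean of the left side is $2[z(m)-z(w\cdot w')]\le z'(m)|w-w'|^2$. Further
\[
(\phi_w-\phi_{w'})/|w-w'|=\Psi(m,w\cdot\xi,w'\cdot\xi)\;\hat w\cdot\xi ,
\]
where $\hat w$ is a unit vector and the divided difference $\Psi$ is bounded
and Lipschitz. For any $T$, the square of this expression is at most
$\Psi^2\min((\hat w\cdot\xi)^2,T^2)+C(|\hat w\cdot\xi|-T/2)_+^2$. Choose $T$
so that the second term has mean at most $\eta^2/4$. When
$\|X\|_{\rm op}\le2\sqrt P$, the sample means of both terms are Lipschitz in
$(m,w,w',\hat w)$, with constants depending only on $\eta$. Bernstein's
inequality on a net of $e^{O(N)}$ points proves (\ref{increments}), since
$P/N$ is large.

Fix such an $X$. The inequalities of Sudakov--Fernique and Dudley give
\begin{align*}
\E_y\sup_{|w|^2=m}(y,\phi_w)&\le(\chi(m)+\eta)\sqrt{sN/P},\\
\E_y\sup_{|w|=|w'|=1,\ |w-w'|\le2\delta}(y,\phi_w-\phi_{w'})
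&\le C\delta\sqrt{\ln(1/\delta)}\,\sqrt{N/P}.
\end{align*}
We sum over the hidden units and use $N/P=1/K$. For prescribed radii $|w_i|$
this gives $\E_y\sup_f(y,f)\le\sqrt s\,x+C\eta$. Adding a fixed $\lambda$ and
clipping contracts distances. By Sudakov--Fernique the same bound therefore
holds for $\E_y\sup_f(y,\cl_L(f+\lambda))$. This supremum is
$L/\sqrt P$-Lipschitz in $y$, so it exceeds its mean by $\eta$ with
probability at most $e^{-cP}$. Take a union bound over the net of
$\mathcal L$ and over a grid of radii of mesh $1/K$. Rounding the radii down
to the grid changes $f$ by at most $C/\sqrt K$ in the norm $\|\cdot\|$.
\end{proof}

The second lemma deals with correlated hidden units. It shows that near any
fit, either the Gram matrix of the student is atypical, or a nearly Gaussian
variable has an atypically large sample variance. Put
$\vartheta=(1-1/s_0)/2$.

\begin{lemma}\label{correlated}
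To each student $J'$ with nonsingular $Q=J'J'^{\sf T}$ one can assign a
subspace $U$ and a function $0\le\zeta(\xi)\le L'$ with the following
properties.

(i) On $U^\perp$ the quadratic form $\xi\mapsto\sum_i(J_i'\cdot\xi)^2$ is at
most $K^{1/4}|\xi|^2$. If $\xi_U$ is the projection of $\xi$ on $U$, then
$\E[e^{\vartheta\zeta^2}\,|\,\xi_U]\le\sqrt{s_0}+o(1)$, uniformly in $J'$ and
$\xi_U$.

(ii) If the data are typical and some $\epsilon$-fit $J$ has
$\max_i|J_i-J_i'|\le2\delta$, then
\begin{equation}\label{weight}
(\det Q)^{-0.48N}\prod_\mu e^{\vartheta\zeta(\xi_\mu)^2}\ge
e^{P(s_0-1)/2-C\eta P}.
\end{equation}
\end{lemma}

\begin{proof}
Let $O=Q^{-1/2}J'$ be the frame nearest to $J'$. Write $J_i'=c_iO_i+w_i$,
where $c_i=(Q^{1/2})_{ii}$ and $w_i$ lies in the span of the other $O_j$. Put
$m_i=|w_i|^2=1-c_i^2$. Hadamard's inequality for $Q^{1/2}$ gives
\begin{equation}\label{hadamard}
\sum_im_i\le-\sum_i\ln c_i^2\le-\ln\det Q .
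\end{equation}
Define
\[
f_1=\frac1{\sqrt K}\sum_i(\phi_{J_i'}-\phi_{w_i}),\qquad
x=\frac1K\sum_i\chi(m_i),\qquad
V=1+\frac1K\sum_i\big[\kappa m_i-\chi(m_i)^2\big].
\]
Note that $1\le V\le1+\kappa$.

We claim that $\E f_1^2\le V$. Let $\E_i$ integrate out the coordinate
$O_i\cdot\xi$, and let $D_i=1-\E_i$. The $D_i$ are commuting orthogonal
projections, and $\phi_{J_i'}-\phi_{w_i}=D_i\phi_{J_i'}$. So
\[
K\,\E f_1^2=\sum_{i,j}\E\big[(D_jD_i\phi_{J_i'})(D_iD_j\phi_{J_j'})\big]
\le\sum_{i,j}\E(D_jD_i\phi_{J_i'})^2 .
\]
For fixed $i$ the term $j=i$ is at most $1$. By the Poincar\'e inequality in
the $j$-th coordinate, the terms $j\ne i$ add up to at most
$m_i\,\E(D_i\phi'(J_i'\cdot\xi))^2=m_i(\kappa-z'(m_i))$. This proves the
claim.

Since $\chi(m)^2\le\kappa m^3<4$, we have
\[
2\chi-\chi^2\le m\,\kappa^{1/3}(2\chi^{1/3}-\chi^{4/3})
\le\tfrac32(\kappa/2)^{1/3}m\le1.8\,m .
\]
Together with $(s_0-1)(\kappa+1.8)<0.96$ and (\ref{hadamard}) this yields
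\begin{equation}\label{price}
(s_0-1)(V-1+2x)\le-\frac{0.96}{K}\ln\det Q .
\end{equation}

Let $U$ be spanned by the eigenvectors of
$\sum_i(J_i'\otimes J_i'+w_i\otimes w_i)$ with eigenvalue above $K^{1/4}$.
Its dimension is at most $2K^{3/4}$. Let $\lambda_1$ and $\lambda_2$ be the
conditional mean and standard deviation of $f_1$ given $\xi_U$. Their
Lipschitz constants and their values at $0$ are at most $C\sqrt K$, and
$\E\lambda_2^2\le V$. Put
\[
\zeta=\min\Big(\frac{|f_1-\lambda_1|}{\lambda_2+\eta},\,L'\Big).
\]
Along $U^\perp$ the gradient of $f_1$ is at most $CK^{1/8}$ and its Hessian
is at most $CK^{-1/4}$. By Lemma~\ref{clt}, given $\xi_U$, the variable
$(f_1-\lambda_1)/(\lambda_2+\eta)$ is asymptotically a centred Gaussian of
variance at most $1$. Since $(1-2\vartheta)^{-1/2}=\sqrt{s_0}$, part (i)
follows.

For (ii), write $t_J+u\cdot\xi=(f_1-\lambda_1)+f+\lambda$, where
$f=t_J-f_1\in\mathcal F_x$ and $\lambda=\lambda_1+u\cdot\xi\in\mathcal L$.
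Outside $S$,
\[
|\bar y-\cl_L(f+\lambda)|\le\min(|f_1-\lambda_1|,2L)+\epsilon
\le(\zeta+\eta)\,\cl_{L'}(\lambda_2+\eta)+\epsilon ,
\]
where we used $L'\eta=2L$. On $S$ the left side is at most $2L$.
Lemma~\ref{typical} and the Cauchy--Schwarz inequality now give
\begin{align*}
s&\le(y,\cl_L(f+\lambda))+(\bar y,\bar y-\cl_L(f+\lambda))+C\eta\\
&\le\sqrt s\,x+(\sqrt{sV}+C\eta)(\|\zeta\|+\eta)+C\eta .
\end{align*}
Hence
\[
\|\zeta\|\ge\frac{\sqrt s-x}{\sqrt V}-C\eta
\ge\sqrt{s_0}\,\Big[1-\frac{V-1}2-x\Big]-C\eta .
\]
From $\|\zeta\|^2\ge2\sqrt{s_0}\|\zeta\|-s_0$ we get
$\vartheta\|\zeta\|^2\ge\frac12(s_0-1)[1-(V-1+2x)]-C\eta$. Multiplying by
$P=NK$ and using (\ref{price}) gives (\ref{weight}).
\end{proof}

The third lemma replaces the Kac--Rice formula. It confines the targets
which can be fitted near a given matrix $Y$ to a few ellipsoids. Let $\Pi$
be the law of a $K\times N$ matrix with independent $N(0,1/N)$ entries. Let
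$A_Y$ be the $P\times d$ matrix whose $\mu$-th row is
$a(\xi_\mu)=d^{-1/2}\big(\phi'(Y_i\cdot\xi_\mu)\,\xi_\mu\big)_{i\le K}$.

\begin{lemma}\label{ellipsoid}
Let $P\ge d$, and suppose that $\mathcal R$ holds and
$\|X\|_{\rm op}\le2\sqrt P$. There are sets $\mathcal E(Y)\subset\R^P$,
depending only on $X$ and $Y$, with
\begin{equation}\label{volume}
\operatorname{vol}\mathcal E(Y)\le e^{\eta P}(2\pi e\delta^2)^{P/2}
\det(\delta I+A_YA_Y^{\sf T})^{1/2},
\end{equation}
which have the following property. Suppose that
$\|(t_J+u\cdot\xi-y)1_{S^c}\|\le\delta^2$ and $\|y1_S\|\le\delta^2$, where
$|u|\le K$ and $S$ has at most $\epsilon P$ elements. Then the matrices $Y$
with
\[
y\in\mathcal E(Y),\qquad1\le|Y_i|^2\le1+3\delta^2,\qquad
\big|Y_i/|Y_i|-J_i\big|\le2\delta\quad\text{for all }i
\]
have $\Pi$-measure at least $\frac12\delta^de^{-2\delta^2d}$.
\end{lemma}

\begin{proof}
Let $Y=\sqrt{1+\delta^2}\,J+\delta\Gamma$ with $\Gamma\sim\Pi$. For a fixed
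input $\xi$ put
\[
R_i=g(J_i\cdot\xi)-(g+\delta^2g'')(Y_i\cdot\xi)
+g'(Y_i\cdot\xi)\,\delta\,\Gamma_i\cdot\xi .
\]
The $R_i$ are independent, and
$|R_i|\le C\delta^2(1+(\Gamma_i\cdot\xi)^2)$. The error function satisfies
$\E_G\,g(x+\delta G)=g(x/\sqrt{1+\delta^2})$. Integration by parts then shows
that $\E R_i=0$ if $|\xi|^2=N$. On $\mathcal R$ we have $\E R_i\to0$
uniformly as $N\to\infty$. So $\E\|K^{-1/2}\sum_iR_i\|^2\le C\delta^4$, with
$C$ independent of $K$. With probability at least $1/2$ we therefore have
\[
\Big\|K^{-1/2}\sum_iR_i\Big\|\le C\delta^2,\qquad
\big||\Gamma_i|^2-1\big|\le\delta^2,\qquad
|\Gamma_i\cdot J_i|\le\delta^2\quad\text{for all }i .
\]
On this event the rows $Y_i$ satisfy the stated bounds. The density of $\Pi$
relative to the law of $Y$ is
$\delta^de^{N(|\Gamma|^2-|Y|^2)/2}\ge\delta^de^{-2\delta^2d}$, which gives the
bound on the measure.

On the same event, since $g'=1/\sqrt\pi+\sqrt v\,\phi'$,
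\[
y=1_{S^c}\Big[\frac1{\sqrt{vK}}\sum_i(g+\delta^2g'')(Y_i\cdot\xi)
+u'\cdot\xi-\delta\sqrt N\,A_Y\Gamma\Big]+y',\qquad\|y'\|\le C\delta^2 .
\]
Here $u'$ collects all terms linear in $\xi$ and can be taken from a fixed
$\delta^2$-net of the ball of radius $2K$. The vector
$(-\delta\sqrt N\,\Gamma,\;y'/\sqrt\delta)$ has squared length at most
$\delta^2P(1+C\delta)$. So for given $S$ and $u'$, the target $y$ lies in a
translate of the image of a ball of this squared radius under the block
matrix $(1_{S^c}A_Y,\sqrt\delta I)$. Deleting rows of $A_Y$ can only decrease
$\det(\delta I+A_Y^{\sf T}A_Y)$. The volume of this ellipsoid is therefore at
most
$(2\pi e\delta^2(1+C\delta))^{P/2}\det(\delta I+A_YA_Y^{\sf T})^{1/2}$. Let
$\mathcal E(Y)$ be the union over $S$ and $u'$. The net has at most
$(CK/\delta^2)^N$ points, so there are at most $e^{\eta P/2}$ ellipsoids.
\end{proof}

\begin{proof}[Proof of Proposition \ref{null}]
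Take $\delta<r/4$ and $\epsilon\le\delta^2$. For a matrix $Y$ let $Q$, $U$
and $\zeta$ belong to the student $J_i'=Y_i/|Y_i|$, and put
$\Omega=e^{\vartheta\zeta^2}/\sqrt{s_0}$. Let $\mathcal T$ be the event that
$\mathcal R$ holds and the data are typical. The sets which
Lemma~\ref{ellipsoid} provides for $r$-separated fits are disjoint, and
(\ref{weight}) holds on each of them. So on $\mathcal T$
\[
\cM\le\delta^{-d}\big(s_0e^{1-s_0}\big)^{d/2}e^{C\eta d}
\int\Pi(dY)\,1\{y\in\mathcal E(Y)\}\,(\det Q)^{-0.48N}\prod_\mu\Omega(\xi_\mu),
\]
where the integral runs over $1\le|Y_i|^2\le1+3\delta^2$. On $\mathcal T$ the
density of $y$ is at most $(2\pi es)^{-d/2}e^{\eta d}$. Integrating over $y$
with (\ref{volume}), and then over $X$, we find
\begin{equation}\label{first}
\E[\cM;\mathcal T]\le\Big(\frac{s_0e^{1-s_0}}s\Big)^{d/2}e^{C\eta d}
\int\Pi(dY)\,(\det Q)^{-0.48N}\,
\E\Big[\det(\delta I+A_YA_Y^{\sf T})^{1/2}\prod_\mu\Omega(\xi_\mu)\Big].
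\end{equation}

By Lemma~\ref{correlated}(i), $\E[\Omega\,|\,\xi_U]\le1+o(1)$. By the same
lemma and the Poincar\'e inequality, $K^{-1}\sum_i\phi'(Y_i\cdot\xi)^2$ has
conditional variance $o(1)$ given $\xi_U$. Its mean is at most
$\kappa+C\delta^2$. Since $\Omega$ is bounded, the $d\times d$ matrix
$\E[\Omega\,aa^{\sf T}]$ has trace at most $\kappa'=\kappa+\eta$. Let $e_k$
be the $k$-th elementary symmetric function of its eigenvalues. Maclaurin's
inequality gives $e_k\le\binom dk(\kappa'/d)^k$. We expand in principal
minors and use the independence of the rows:
\begin{align*}
\E\Big[\det(\delta I+A_YA_Y^{\sf T})\prod_\mu\Omega(\xi_\mu)\Big]
&=\sum_{k=0}^d\binom dk(\delta\,\E\Omega)^{d-k}\,k!\,e_k\\
&\le\kappa'^{\,d}\,\frac{d!}{d^d}\sum_{j\ge0}\frac{(\delta d^2)^j}{(j!)^2}
\le\kappa'^{\,d}\,\frac{d!}{d^d}\,e^{2d\sqrt\delta}.
\end{align*}
By the Cauchy--Schwarz inequality, the expectation in (\ref{first}) is at most
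$(\kappa/e)^{d/2}e^{C\eta d}$.

Under $\Pi$ the rows $J_i'$ are independent and uniform on the sphere. Hence
$\det Q$ is a product of independent Beta$(\frac{N-i}2,\frac i2)$ variables,
$1\le i<K$, and $\E(\det Q)^{-0.48N}$ stays bounded as $N\to\infty$.
Altogether $\E[\cM;\mathcal T]\le e^{d(\Sigma_++C\eta)}$. Markov's inequality
and Lemma~\ref{typical} complete the proof, after a change of $\eta$.
\end{proof}

It remains to bring back the teacher. It is itself a planted frame, and
Proposition~\ref{planted} shows that $NK$ examples do not reveal it.

\begin{proof}[Proof of the upper bounds in Theorems \ref{count} and \ref{capacity}]
Let $P=d$, take $\epsilon$ and $c$ from Proposition~\ref{null}, and put
$n=\lceil e^{d(\Sigma_++\eta)}\rceil$. By rotation invariance we may let $B$
be a uniformly random frame. For $a_0<1$ close to $1$, the label
$a_0t_B+\sqrt{s-a_0^2}\,\nu$ is close to $\tilde y$ in mean square. An example
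with this label has density $\ell_0(t_B(\xi),y)$ relative to $\Pb_0$, with
$a=a_0/s$ and $\Delta=1-a_0^2/s$. If $\ell$ is close to $\ell_0$ and $K$ is
large, its law is close in total variation to that of a planted example with
$O=B$. So we can couple the true data $(\xi_\mu,\tilde y_\mu)$ with planted
data such that, with probability tending to one, all but $\epsilon P/4$
examples have equal inputs and labels within $\epsilon/2$. By (\ref{split})
and Markov's inequality there is an $\epsilon'>0$, depending only on
$\epsilon$, such that every $\epsilon'$-solution is then an $\epsilon$-fit of
the planted data. This remains true for $\epsilon'$-solutions of the first
$\lfloor(1-\epsilon/4)d\rfloor$ examples alone.

Since $a^2s\le1<s_*$, Proposition~\ref{planted} and Lemma~\ref{scalar} allow
us to assume $D(\Pb_1\|\Pb_0)\le cd/4$. Also $\Pb_1(\mathcal R)\to1$, because
$\ell$ is bounded. By (\ref{transfer}) and Proposition~\ref{null},
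\[
\Pb\big(\cN(\epsilon',r)\ge n\big)\le\Pb_1\big(\cM(\epsilon,r)\ge n\big)+o(1)
\le\tfrac14+o(1).
\]
So the median of $\epsilon_n$ is at least $\epsilon'$. Its Lipschitz constant
$C\sqrt{K/P}$ tends to zero as $N\to\infty$. Hence wide networks have
$\cN(\epsilon'/2,r)<n$. For $\gamma\le\gamma_*$ this is the upper bound in
Theorem~\ref{count}(a). For $\gamma>\gamma_*$ we take $\eta<-\Sigma_+$, so
that $n=1$, and obtain Theorem~\ref{count}(b). The remark on the first
$\lfloor(1-\epsilon/4)d\rfloor$ examples then gives
$\alpha_c\le1-\epsilon/4$.

Next let $\gamma>0$ and $\alpha>1$. Given $X$, the density of $\tilde y$ is at
most $C^P$. On $\mathcal R$ the determinant in (\ref{volume}) is at most $C^P$
by Hadamard's inequality. Apply Lemma~\ref{ellipsoid} with $y=\tilde y$ and
empty $S$. The probability that a $\sqrt v\,\delta^2$-solution exists is at
most $C^P\delta^{P-d}+o(1)$. For small $\delta$ this tends to zero, so
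$\alpha_c\le1$.

Finally, for any $\alpha$, repeat the proof of Lemma~\ref{typical}(iii) with
$\nu$ in place of $y$ and the functions $t_J-t_B$ in place of
$\mathcal F_x$. Now $N/P$ is $1/(\alpha K)$ and $\chi(1)=\sqrt\kappa$, so wide
networks satisfy
\[
\big(\nu,\cl_L(t_J-t_B+u_J\cdot\xi)\big)\le\sqrt{\kappa/\alpha}+C\eta
\quad\text{for all }J .
\]
For an $\epsilon$-solution with small $\epsilon$, (\ref{split}) shows that the
left side is at least $\gamma/\sqrt v-C\eta$. Hence
$\alpha_c\le v\kappa/\gamma^2$.
\end{proof}

\bigskip

The resulting scenario is as follows. Without noise, $NK$ examples are fitted
to any prescribed accuracy by about
$(\kappa/e)^{NK/2}\approx1.098^{NK}$ well separated students. This rate is
reached by unspecialized students, which have learned only the linear part of
the rule. Noise lowers the rate by $\gamma^2/2v$, and the capacity stays at one
example per weight until the rate has dropped to zero at $\gamma_*$. By
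(\ref{split}), the prediction error $\frac12\E(\sigma_J-\theta)^2$ of the
unspecialized solutions tends to $v+\gamma^2/2$. This is the value found in
\cite{ABU}, and it is attained here at the capacity itself.

In \cite{ABU} the loss of capacity is attributed to correlations between the
hidden units. Our results show that orthogonal units achieve full capacity up
to $\gamma_*$, and that no correlation between them extends this range. For the
regression problem with $\gamma^2=\pi/6-1/3$, Theorem~\ref{capacity} gives
$\alpha_c<0.26$, somewhat below the approximate value $0.3$ quoted there.

We have not determined $\alpha_c$ beyond $\gamma_*$. The unspecialized branch of
the one-step replica functional of \cite{ABU} leads to the prediction
\[
\alpha_c=\inf_{x>0}\ \frac{\ln(1+x)}{sx/(\kappa+x)+\ln(1+x/\kappa)} .
\]
This equals $1$ precisely for $s\le\ln\kappa$, in agreement with
Theorem~\ref{capacity}, but we have no proof of it for larger $s$. It also
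remains open whether the count of Theorem~\ref{count} holds for exact solutions,
or for inputs which are not Gaussian.

\end{document}
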